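# The Least Number of Gain Poles for Prescribed-Time Cooperative Output Regulation of Controllable Linear Agents by State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prescribed-time cooperative output regulation (PTCOR) algorithm of Zuo, Zhu, Wang and Chen uses the gain $1/(T-t)$ once, and requires each agent to have as many independent inputs as states. This paper asks what the algorithm achieves when the gain is restarted, so that it has a simple pole at each of $r$ prescribed deadlines, the last being $T$. The agents are known and controllable, the regulator equations are solvable, and the graph has a spanning tree rooted at the leader. For state feedback with matrices that are constant between deadlines, we determine the least $r$. An agent with $n$ states and $m$ independent inputs can follow its steady state exactly from time $T$ on, with bounded signals, if and only if $rm\ge n$. If only the regulated output must vanish, the condition is $\dim(\mathcal V+\operatorname{im}B)+(r-1)m\ge n$, where $\mathcal V$ is the stabilizable output-nulling subspace. For poles of higher order, the same lower bounds hold for the sum of the orders. With equally spaced deadlines and one fixed pair of matrices, a closed-form design settles in a number of rounds equal to the controllability index. Its dual gives measurement output feedback for observable agents, with a number of rounds that is not shown to be minimal.

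## I. Introduction

In cooperative output regulation, a group of followers must track signals generated by a leader that only some of them can observe. The distributed feedforward method solves this problem asymptotically by combining a distributed observer with local controllers [2].

Prescribed-time control replaces asymptotic convergence by exact convergence at a time $T$ chosen in advance. It uses gains that diverge at $T$. For integrator chains and general controllable plants, the designs in [3]–[6] use one pole at $T$, whose order grows with the length of the chains. Some divergence is unavoidable for memoryless linear feedback [7], since the gain must have an infinite integral [8]. These bounds hold for every plant and do not involve the number of inputs. Bounded gains suffice if delayed measurements are used [9], [10].

Zuo, Zhu, Wang and Chen [1] obtained PTCOR using only the simple pole $\mu(t)=1/(T-t)$, with feedback of the form $\bar K+\mu(t)K$. The price is the assumption $\operatorname{rank}B_i=\operatorname{rank}C_i^{\rm m}=n_i$, which excludes even a double integrator. Their closed loop, however, continues past the pole, so the gain can be started again. This raises a question:

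*If one round of this controller cannot regulate an underactuated agent, can several rounds do so, and how many are needed?*

The approaches are compared in Table I.

**Table I. Linear designs with exact convergence**

| Work | Plant | Mechanism | Converse result |
|---|---|---|---|
| [3]–[6] | Single, possibly underactuated | One pole of high order | — |
| [9], [10] | Single, possibly underactuated | Delayed measurements | — |
| [7], [8] | Arbitrary | — | The gain must diverge |
| [1] | Network, fully actuated | One simple pole | Rank condition for one pole |
| This paper | Network, controllable | Several simple poles | Exact count for state feedback |

The contributions are as follows.

(1) For a controllable plant, we find the least number of rounds that steers every state into a given subspace, for arbitrary prescribed deadlines. For the zero subspace it is $\lceil n/\operatorname{rank}B\rceil$. This can be smaller than the controllability index, which is the settling time of discrete-time deadbeat control [11]. Poles of higher order cannot reduce the total order below this number.

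(2) For equally spaced deadlines, we give a design in closed form whose matrices never change. On a chain of integrators with output $p$, it is
$$P(d/dt)\,p+\mu(t)\,P'(d/dt)\,p=0,$$
where the roots of $P$ are equally spaced on the imaginary axis. The transition matrix over one round is nilpotent.

(3) We show that cooperation costs no extra round under state feedback. This gives a necessary and sufficient condition for PTCOR of controllable agents by the restarted algorithm. For observable agents we give a sufficient condition under measurement output feedback.

Several tools are classical. The backward recursion of subspaces comes from deadbeat control [11], and the linking of integrator chains from Heymann [12]. The lower bound adapts the index proof of Lettenmeyer's theorem on holomorphic solutions at a singular point [13], [14]. The commutator identity behind the closed form is that of a Calogero–Moser pair [15].

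Section II formulates the problem, and Section III treats a single agent. Section IV derives the cascaded error system, which Section V uses to analyze the network. Section VI gives examples, and Section VII concludes.

*Notations:* $\operatorname{im}B$ and $\ker B$ are the image and kernel of $B$, $\lambda(H)$ is the spectrum of $H$, and $\otimes$ is the Kronecker product. The controllability index is the length of the longest chain in the Brunovský form [16]. The observability index is defined dually.

## II. Problem Formulation

As in [1], the followers $i=1,\dots,N$ and the leader are
$$
\begin{aligned}
\dot x_i&=A_ix_i+B_iu_i+E_i\upsilon_0, & e_i&=C_ix_i+D_iu_i+F_i\upsilon_0,\\
y_i&=C_i^{\rm m}x_i+D_i^{\rm m}u_i+F_i^{\rm m}\upsilon_0, & \dot\upsilon_0&=S_0\upsilon_0 .
\end{aligned}\tag{1}
$$
Here $x_i\in\mathbb R^{n_i}$, and $e^{S_0t}$ is bounded for $t\ge0$. We write $m_i=\operatorname{rank}B_i$. The weight $a_{ij}\ge0$ is positive when follower $i$ hears node $j\neq i$, and node $0$ is the leader. The $N\times N$ matrix $H$ has diagonal entries $\sum_{j=0}^Na_{ij}$ and off-diagonal entries $-a_{ij}$.

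**Assumption II.1.** For each $i$, there are $X_i,U_i$ with
$$X_iS_0=A_iX_i+B_iU_i+E_i,\qquad 0=C_iX_i+D_iU_i+F_i .$$

**Assumption II.2.** The graph has a spanning tree rooted at node $0$.

**Assumption II.3.** Each pair $(A_i,B_i)$ is controllable.

Assumption II.2 implies that all eigenvalues of $H$ have positive real parts [2].

Fix deadlines $0=T_0<T_1<\dots<T_r=T$, and call $[T_{k-1},T_k)$ the $k$-th *round*. Define
$$\mu(t)=\frac1{T_k-t}\ \text{ in round }k,\qquad \mu(t)=\frac1T\ \text{ for }t\ge T .$$
The distributed observer and the controller are
$$\dot\upsilon_i=S_0\upsilon_i+\psi\mu\sum_{j=0}^Na_{ij}(\upsilon_j-\upsilon_i),\tag{2}$$
$$u_i=U_i\upsilon_i+G_i(t)\zeta_i,\qquad G_i(t)=\bar K_{i,k}+\mu(t)K_{i,k}\ \text{ in round }k.\tag{3}$$
For $t\ge T$, the gain $G_i$ is a constant matrix $G_i^\infty$. Under state feedback, $\zeta_i=x_i-X_i\upsilon_i$. Under measurement output feedback, $\zeta_i=\hat x_i-X_i\upsilon_i$, where
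$$
\begin{aligned}
\dot{\hat x}_i&=A_i\hat x_i+B_iu_i+E_i\upsilon_i+(L_i+\mu\tilde L_i)\epsilon_i,\\
\epsilon_i&=y_i-C_i^{\rm m}\hat x_i-D_i^{\rm m}u_i-F_i^{\rm m}\upsilon_i .
\end{aligned}\tag{4}
$$
The algorithm of [1] is the case $r=1$ with $G_i^\infty=\bar K_{i,1}+K_{i,1}/T$.

A solution is a continuous function that satisfies the equations between deadlines. It is unique if it exists, because the coefficients are locally bounded on each round.

**Definition II.1.** The PTCOR problem is solved if, for every initial condition, the solution exists on $[0,\infty)$ and:

1. all states, inputs and state derivatives are bounded;
2. $e_i(t)=0$ for $t\ge T$;
3. $x_i-X_i\upsilon_0\to0$ as $t\to\infty$.

It is solved *with state tracking* if, in addition, $x_i=X_i\upsilon_0$ for $t\ge T$.

Let $\mathcal V_i$ be the largest subspace for which some matrix $G$ satisfies
$$(A_i+B_iG)\mathcal V_i\subset\mathcal V_i\subset\ker(C_i+D_iG),\qquad (A_i+B_iG)|_{\mathcal V_i}\ \text{is Hurwitz}.\tag{5}$$
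This is the standard stabilizable output-nulling subspace [17]. When state tracking is required, set $\mathcal V_i=\{0\}$ instead. In both cases define
$$r_i^*=1+\left\lceil\frac{n_i-\dim(\mathcal V_i+\operatorname{im}B_i)}{m_i}\right\rceil .\tag{6}$$
For state tracking, $r_i^*=\lceil n_i/m_i\rceil$.

## III. Sufficient and Necessary Condition

We begin with one follower that knows $\upsilon_0$, and drop the index $i$. The error $\zeta=x-X\upsilon_0$ satisfies
$$\dot\zeta=(A+BG(t))\zeta,\qquad e=(C+DG(t))\zeta.\tag{7}$$

**Definition III.1.** A matrix $K$ is *admissible* if $K=RQ$ with $I+QBR$ Hurwitz. A gain $G$, measurable and locally bounded on each round, has a *pole of order at most $\nu$* at $T_k$ if $s^\nu G(T_k-s)$ agrees, for small $s>0$, with a convergent power series in $s$.

### A. The Least Number of Rounds

**Theorem III.1.** Let $(A,B)$ be controllable, let $\mathcal V$ be any subspace, and define $r^*$ by (6). Let the deadlines be arbitrary.

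(a) If $r\ge r^*$, there are matrices $\bar K_k$ and admissible matrices $K_k$ such that every solution of (7), with $G$ as in (3), exists on $[0,T]$, has $G\zeta$ bounded, and satisfies $\zeta(T)\in\mathcal V$. Moreover, rounds $2,\dots,r$ steer every $\zeta(T_1)\in\ker K_1$ into $\mathcal V$.

(b) Let $G$ be any gain with a pole of order at most $\nu_k\ge1$ at each $T_k$. If every solution exists on $[0,T]$ and satisfies $\zeta(T)\in\mathcal V$, then $\sum_k\nu_k\ge r^*$.

In particular, $r$ rounds of (3) suffice if and only if $r\ge r^*$.

The idea is that a simple pole removes at most $m$ directions, and that successive rounds can be aligned so that each removes $m$ new ones. We need three lemmas. Throughout, $s$ is the time left in the current round and $h$ is the length of that round.

**Lemma III.1.** Let $\Pi$ be a projection and $A_c$ a matrix. There is a matrix function $Y(s,c)$, entire in $s$ and holomorphic in $c\in\mathbb C\setminus\{\pm1,\pm2,\dots\}$, with $Y(s,0)=e^{-A_cs}$ and the following property. For each noninteger $c>1$, every solution of
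$$\dot\zeta=(A_c-c\mu\Pi)\zeta$$
has a limit at the end of the round, and $\mu\Pi\zeta$ is bounded. The initial states whose limits lie in a subspace $\mathcal S$ form the subspace
$$Y(h,c)\big((\mathcal S\cap\ker\Pi)+\operatorname{im}\Pi\big).\tag{8}$$

**Proof:** In terms of $s$, the equation is $s\,d\zeta/ds=(c\Pi-sA_c)\zeta$. We seek a fundamental matrix $Y(s,c)s^{c\Pi}$ with $Y=\sum_{l\ge0}Y_ls^l$ and $Y_0=I$. This requires
$$(l-c\operatorname{ad}_\Pi)Y_l=-A_cY_{l-1},\qquad \operatorname{ad}_\Pi Y=\Pi Y-Y\Pi .$$
The operator $\operatorname{ad}_\Pi$ is diagonalizable with eigenvalues in $\{0,\pm1\}$. Hence $(l-c\operatorname{ad}_\Pi)^{-1}=O(1/l)$, uniformly for $c$ in compact subsets of the stated domain. The series therefore converges locally uniformly in $(s,c)$. At $c=0$ it is the exponential series.

For noninteger $c>1$, the solutions are
$$\zeta=Y(s,c)(I-\Pi+s^c\Pi)\xi,\qquad \xi\in\mathbb R^n,$$
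and they tend to $(I-\Pi)\xi$. Since $\Pi Y(s,c)(I-\Pi)=O(s)$, we have $\Pi\zeta=O(s)$. The limit lies in $\mathcal S$ exactly when $\xi\in(\mathcal S\cap\ker\Pi)+\operatorname{im}\Pi$. This subspace is invariant under $I-\Pi+h^c\Pi$, which gives (8). ∎

**Lemma III.2.** Let $(A,B)$ be controllable, let $h>0$, and let $\mathcal W$ be a subspace. There is $\bar K$ such that
$$\dim\big(e^{-(A+B\bar K)h}\mathcal W+\operatorname{im}B\big)=\min\{n,\ \dim\mathcal W+m\}.$$

**Proof:** The case $m=n$ is trivial. Otherwise, by enlarging or shrinking $\mathcal W$, we may assume that $\dim\mathcal W=n-m$. Let $W$ be a basis matrix of $\mathcal W$.

After feedback and changes of coordinates, the Brunovský form [16] reads
$$\dot\zeta_l=\zeta_{l+1}\quad(l\notin J),\qquad \dot\zeta_l=u_l\quad(l\in J),$$
where $|J|=m$ and $n\in J$. Set $u_l=\zeta_{l+1}$ for $l\in J\setminus\{n\}$. Choose $u_n$ so that the resulting companion matrix $A_c$ has eigenvalues $\lambda_j=-2^j\Omega$, $j=1,\dots,n$, where $\Omega>0$. Its eigenvector matrix is $V=(\lambda_j^{l-1})_{l,j}$.

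Let $Z$ be the matrix that deletes the coordinates in $J$, so that $\ker Z=\operatorname{im}B$. The Cauchy–Binet formula gives
$$
\det\big(Ze^{-A_ch}W\big)=\sum_{|\mathcal I|=n-m}\det(ZV)_{\cdot,\mathcal I}\,\det(V^{-1}W)_{\mathcal I,\cdot}\,\exp\Big(h\Omega\sum_{j\in \mathcal I}2^j\Big).
$$
Each minor of $ZV$ is a generalized Vandermonde determinant with distinct nodes of one sign. It is nonzero by Descartes' rule of signs. Some minor of $V^{-1}W$ is also nonzero, since this matrix has full column rank.

The coefficients of the exponentials are therefore Laurent polynomials in $\Omega$, not all zero. The sums $\sum_{j\in\mathcal I}2^j$ are distinct, so one term dominates as $\Omega\to\infty$. For large $\Omega$ the determinant is nonzero, and $e^{-A_ch}\mathcal W$ is a complement of $\operatorname{im}B$. ∎

**Lemma III.3.** Suppose that $G$ has a pole of order at most $\nu\ge1$ at the end of a round. The initial states whose solutions converge to a point of a subspace $\mathcal S$ form a subspace of dimension at most
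$$\beta=\dim(\mathcal S+\operatorname{im}B)+(\nu-1)m .$$

**Proof:** Regard $G$ as a function of $s$. Choose $\varrho\in(0,h)$ so that the power series of $s^\nu G$ converges absolutely at $\varrho$ and represents it on $(0,\varrho]$.

Let $\mathcal A$ and $\mathcal A^1$ be the Banach spaces of real row-vector series $w=\sum_lw_ls^l$ with norms
$$\sum_l\|w_l\|\varrho^l\qquad\text{and}\qquad\sum_l(1+l)\|w_l\|\varrho^l,$$
respectively. The inclusion $\mathcal A^1\to\mathcal A$ is compact. Define
$$\mathcal E=\{w\in\mathcal A^1:\ w_0\mathcal S=0,\ \ w_lB=0\text{ for }0\le l<\nu\}.$$
This is a closed subspace of codimension $\beta$.

The map $d/ds:\mathcal A^1\to\mathcal A$ is onto and has an $n$-dimensional kernel. Its restriction to $\mathcal E$ is thus Fredholm of index $n-\beta$. On $\mathcal E$, the map
$$w\mapsto w(A+BG)=wA+(s^{-\nu}wB)(s^\nu G)$$
is bounded for the norm of $\mathcal A$, so it is compact from $\mathcal E$ to $\mathcal A$. Compact perturbations preserve the index. Hence the adjoint equation
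$$dw/ds=w(A+BG)$$
has at least $n-\beta$ independent solutions in $\mathcal E$. By uniqueness for this equation on $(0,\varrho)$, their values at $s=\varrho/2$ are independent.

For each such $w$, the product $w\zeta$ is constant along solutions of (7). If $\zeta$ converges to a point of $\mathcal S$, the constant is zero, because $w_0\mathcal S=0$. Such solutions therefore satisfy at least $n-\beta$ independent linear constraints at $s=\varrho/2$. The transition from $s=h$ to $s=\varrho/2$ is invertible, which proves the claim. ∎

**Proof of Theorem III.1:** Put $\mathcal S_{r+1}=\mathcal V$. Let $\mathcal S_k$ be the subspace of states at time $T_{k-1}$ that round $k$ steers into $\mathcal S_{k+1}$, and put $\mathcal W_k=\mathcal S_{k+1}+\operatorname{im}B$.

(***Sufficiency***) We design the rounds in the order $k=r,\dots,1$. Fix $R$ such that $BR$ has $m$ independent columns, and let $h=T_k-T_{k-1}$.

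Take a complement of $\mathcal S_{k+1}\cap\operatorname{im}B$ in $\mathcal S_{k+1}$, and extend it to a complement of $\operatorname{im}B$ in $\mathbb R^n$. Let $\Pi_k$ be the projection onto $\operatorname{im}B$ along this complement. Then
$$(\mathcal S_{k+1}\cap\ker\Pi_k)+\operatorname{im}\Pi_k=\mathcal W_k .$$
Write $\Pi_k=BRQ_k$, so that $Q_kBR=I$.

Choose $\bar K_k$ by Lemma III.2 for $\mathcal W_k$. Let $Y$ be the function of Lemma III.1 for $\Pi_k$ and $A_c=A+B\bar K_k$. The equality
$$\dim\big(Y(h,c)\mathcal W_k+\operatorname{im}B\big)=\min\{n,\ \dim\mathcal W_k+m\}\tag{9}$$
holds at $c=0$. It is witnessed there by a nonzero minor, which is holomorphic in $c$ on a connected domain. This minor cannot vanish on all of $(1,2)$, so (9) holds for some $c_k\in(1,2)$.

Set $K_k=-c_kRQ_k$. This matrix is admissible, $BK_k=-c_k\Pi_k$, and $\ker K_k=\ker\Pi_k$. By Lemma III.1, solutions have limits, the input is bounded, and $\mathcal S_k=Y(h,c_k)\mathcal W_k$. For $k\ge2$, (9) gives
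$$\dim\mathcal W_{k-1}=\min\{n,\ \dim\mathcal W_k+m\}.$$
Since $\mathcal W_r=\mathcal V+\operatorname{im}B$ and $r\ge r^*$, we obtain $\mathcal W_1=\mathbb R^n$. Thus $\mathcal S_1=\mathbb R^n$. In the first round the complement needs no extension, so $\ker K_1\subset\mathcal S_2$.

(***Necessity***) Lemma III.3 gives
$$\dim\mathcal S_r\le\dim(\mathcal V+\operatorname{im}B)+(\nu_r-1)m,\qquad \dim\mathcal S_k\le\dim\mathcal S_{k+1}+\nu_km .$$
By hypothesis $\mathcal S_1=\mathbb R^n$. Therefore
$$n\le\dim(\mathcal V+\operatorname{im}B)+\Big(\sum_k\nu_k-1\Big)m,$$
which is equivalent to $\sum_k\nu_k\ge r^*$. ∎

**Remark III.1.** For $r=1$ and state tracking, the condition is $\operatorname{rank}B=n$, as in [1]. For output regulation alone it is $\mathcal V+\operatorname{im}B=\mathbb R^n$, which is weaker. The necessity statement of [1, Theorem III.1] should therefore be read as concerning state tracking. For example, take $\dot x_1=u$, $\dot x_2=x_1-x_2$, $\dot\upsilon_0=0$ and $e=x_1-\upsilon_0$. The feedback $u=-2\mu e$ regulates $e$ in one round, although $\operatorname{rank}B=1<2$.

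**Remark III.2.** Consider a minimal single-input single-output plant with $D=0$. Then $\dim\mathcal V$ is the number of zeros in the open left half-plane, and $\operatorname{im}B\not\subset\mathcal V$. So $r^*$ equals the relative degree plus the number of zeros in the closed right half-plane.

### B. A Periodic Design in Closed Form

The matrices in Theorem III.1 change from round to round. We now keep them fixed and give all rounds the same length $h$.

**Theorem III.2.** Let $h>0$.

(a) Let $(A,B)$ be controllable with controllability index $\kappa$. There are $\bar K$ and an admissible $K$ such that the one-round transition matrix $\Phi$ of $\dot\zeta=(A+B\bar K+\mu BK)\zeta$ satisfies
$$\Phi^\kappa=0,\qquad \Phi^{\kappa-1}\ker K=\{0\}.$$

(b) Let $(C^{\rm m},A)$ be observable with observability index $\kappa^{\rm o}$. There are $L$ and $\tilde L=\Gamma R$, with $I-RC^{\rm m}\Gamma$ Hurwitz, such that the one-round transition matrix $\Phi$ of $\dot{\tilde x}=(A-LC^{\rm m}-\mu\tilde LC^{\rm m})\tilde x$ satisfies
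$$\Phi^{\kappa^{\rm o}}=0,\qquad \Phi^{\kappa^{\rm o}-1}\ker(RC^{\rm m})=\{0\}.$$

**Proof:** We first build a block of dimension $d\ge2$. Let
$$P(z)=\prod_{l=1}^{d}\Big(z-\frac{\mathrm i\pi(2l-d-1)}{h}\Big).\tag{10}$$
This real polynomial has simple roots, and each root $\lambda$ satisfies $e^{\lambda h}=(-1)^{d+1}$.

On the real polynomials $f$ of degree less than $d$, let $\gamma f$ be the coefficient of $z^{d-1}$, and define
$$A_*f=zf-(\gamma f)P,\qquad Mf=f',\qquad b=P'.$$
The operator $A_*$ is multiplication by $z$ modulo $P$. It is diagonalizable over $\mathbb C$, so $e^{A_*h}=(-1)^{d+1}I$.

The pair $(A_*,b)$ is controllable because $P$ and $P'$ are coprime. The pair $(\gamma,A_*)$ is observable because $\gamma A_*^{\,d-1-\deg f}f\ne0$ for $f\ne0$. Direct calculation gives
$$MA_*-A_*M=I-b\gamma,\qquad \gamma M=0,\qquad \gamma b=d.\tag{11}$$

Put $\Psi(s)=(sI+M)e^{-A_*s}$, which is invertible for $s>0$ since $M$ is nilpotent. By (11),
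$$\frac{d\Psi}{ds}+A_*\Psi=(I-MA_*+A_*M)e^{-A_*s}=b\gamma e^{-A_*s}=\frac{b\gamma}{s}\Psi .$$
So $\Psi$ is a fundamental matrix of $\dot\zeta=(A_*-\mu b\gamma)\zeta$. The transition matrix over one round is
$$\Psi(0)\Psi(h)^{-1}=Me^{A_*h}(hI+M)^{-1}=(-1)^{d+1}M(hI+M)^{-1}.\tag{12}$$
This operator lowers degrees. Its $d$-th power vanishes, and its $(d-1)$-th power annihilates $\ker\gamma$.

For $d=1$, take $A_*=0$, $b=2$ and $\gamma=1$. The transition matrix is zero, and the same conclusions hold.

For (a), form the direct sum $(\mathbf A,\mathbf B,\mathbf C)$ of the blocks $(A_*,b,\gamma)$, using the Brunovský chain lengths of $(A,B)$ as dimensions. Each controllable single-input pair is feedback equivalent to one chain. Hence there are $\bar K$, $R$ and an invertible $\Theta$ with
$$\Theta^{-1}(A+B\bar K)\Theta=\mathbf A,\qquad \Theta^{-1}BR=\mathbf B .$$
Take $K=-R\mathbf C\Theta^{-1}$. The matrix $\mathbf C\mathbf B$ is diagonal with entries at least $2$, so $K$ is admissible. The closed-loop matrix is similar, through $\Theta$, to $\mathbf A-\mu\mathbf B\mathbf C$, and $\ker K=\Theta\ker\mathbf C$.

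For (b), use the observability indices as dimensions. The dual Brunovský form gives $L$, $R$ and $\Theta$ with
$$\Theta^{-1}(A-LC^{\rm m})\Theta=\mathbf A,\qquad RC^{\rm m}\Theta=\mathbf C .$$
Take $\Gamma=\Theta\mathbf B$. The closed-loop matrix is again similar to $\mathbf A-\mu\mathbf B\mathbf C$. ∎

**Remark III.3.** The block has transfer function $\gamma(zI-A_*)^{-1}b=P'(z)/P(z)$. For $p^{(d)}=u$ with $d\ge2$, the closed loop is therefore $P(d/dt)p+\mu P'(d/dt)p=0$. By Theorem III.1(b), the periodic design uses the least possible number of rounds for state tracking whenever $\kappa=\lceil n/m\rceil$. This covers all single-input pairs and generic multi-input pairs.

## IV. Prescribed-Time Stabilization of the Cascaded System

In a network, the observer errors are still nonzero when the first poles occur. We must show that they cause no unbounded signals and do not spoil the alignment of the later rounds.

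### A. State Transformation and Error System

Let $\tilde\upsilon_i=\upsilon_i-\upsilon_0$ and $\tilde x_i=\hat x_i-x_i$, and stack the $\tilde\upsilon_i$ into $\tilde\upsilon$. Equations (1)–(4) and Assumption II.1 give
$$\dot{\tilde\upsilon}=(I\otimes S_0)\tilde\upsilon-\psi\mu(H\otimes I)\tilde\upsilon,\tag{13}$$
$$\dot{\tilde x}_i=A_i\tilde x_i+E_i\tilde\upsilon_i+(L_i+\mu\tilde L_i)\epsilon_i,\qquad \epsilon_i=-C_i^{\rm m}\tilde x_i-F_i^{\rm m}\tilde\upsilon_i,\tag{14}$$
$$\dot\zeta_i=(A_i+B_iG_i)\zeta_i+d_i .\tag{15}$$
With $\phi_i=\psi\mu\sum_{j=0}^Na_{ij}(\upsilon_j-\upsilon_i)$, the forcing term is
$$
d_i=\begin{cases}-E_i\tilde\upsilon_i-X_i\phi_i&\text{under state feedback},\\ (L_i+\mu\tilde L_i)\epsilon_i-X_i\phi_i&\text{under measurement output feedback}.\end{cases}
$$
Once the observer errors vanish, $d_i=0$, $\zeta_i=x_i-X_i\upsilon_0$ and $e_i=(C_i+D_iG_i)\zeta_i$.

### B. Cascaded System

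Each layer of the cascade has the form treated in the next lemma.

**Lemma IV.1.** On $[t_1,\tau)$, with $\mu=1/(\tau-t)$, consider
$$\dot z=A_0z+\mu B_0\eta+d,\qquad \eta=C_0z+g,$$
where $d$ is bounded and measurable, $g$ is Lipschitz, and $I+C_0B_0$ is Hurwitz. Then $z$, $\dot z$ and $\mu\eta$ are bounded. In particular, $z$ has a limit at $\tau$, and $\eta(\tau)=0$.

**Proof:** Since $\dot\mu=\mu^2$, the variable $w=\mu\eta$ satisfies
$$\dot w=\mu\big[(I+C_0B_0)w+C_0A_0z+C_0d+\dot g\big].$$
In the time variable $\int\mu\,dt$, this is an exponentially stable linear system with input $C_0A_0z+C_0d+\dot g$. Put $\bar z(t)=\max_{[t_1,t]}\|z\|$. Variation of constants gives $\|w(t)\|\le\alpha(1+\bar z(t))$ for a constant $\alpha$.

It follows that $\|\dot z\|\le\alpha'(1+\bar z)$ for a constant $\alpha'$. Gronwall's inequality bounds $\bar z$ on the finite interval, and hence also $w$ and $\dot z$. Finally, $\eta=(\tau-t)w\to0$. ∎

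The conclusion $\eta(\tau)=0$ holds whatever the bounded forcing is. So the last disturbed round of one layer can also serve as its first useful round.

## V. Stability Analysis

### A. Distributed Observer

**Lemma V.1.** Under Assumption II.2, let
$$\psi\min\operatorname{Re}\lambda(H)>1.\tag{16}$$
Then $\tilde\upsilon$ is Lipschitz, $\mu\tilde\upsilon$ is bounded, and $\tilde\upsilon(t)=0$ for $t\ge T_1$.

**Proof:** Apply Lemma IV.1 to (13) in the first round, with $C_0=I$, $B_0=-\psi H\otimes I$, $d=0$ and $g=0$. This gives the bounds and $\tilde\upsilon(T_1)=0$. By uniqueness, $\tilde\upsilon$ stays at zero. ∎

### B. PTCOR with State Feedback

**Theorem V.1.** Under Assumptions II.1–II.3, for arbitrary deadlines, the parameters of the state feedback algorithm (2)–(3) can be chosen to solve the PTCOR problem if and only if
$$r\ge\max_i r_i^* .$$
With state tracking, the condition is $r\operatorname{rank}B_i\ge n_i$ for every $i$. If the gains $G_i$ are instead allowed poles of orders at most $\nu_k\ge1$, then $\sum_k\nu_k\ge\max_ir_i^*$ is necessary.

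**Proof:** (***Sufficiency***) Choose $\psi$ by (16), the matrices $\bar K_{i,k},K_{i,k}$ by Theorem III.1(a) for $\mathcal V_i$, and $G_i^\infty$ by (5). By Lemma V.1, $d_i$ is bounded and vanishes from $T_1$ on.

Write $K_{i,k}=RQ$ as in Definition III.1. Apply Lemma IV.1 to (15) in each round, with $B_0=B_iR$, $C_0=Q$ and $g=0$. Then $\zeta_i$, $\dot\zeta_i$ and $\mu K_{i,k}\zeta_i$ are bounded on $[0,T)$, and $\zeta_i(T_1)\in\ker K_{i,1}$.

The later rounds are unforced, so Theorem III.1(a) gives $\zeta_i(T)\in\mathcal V_i$. By (5), for $t\ge T$ we have $e_i=0$, and $\zeta_i$ decays exponentially. Since $\upsilon_0$ is bounded, all requirements of Definition II.1 hold.

(***Necessity***) Start $\upsilon_0$ and all $\upsilon_i$ at zero. They remain zero, and each agent reduces to (7) with an arbitrary initial state.

Consider the states from which the gain $G_i^\infty$ yields $e_i\equiv0$ and $\zeta_i\to0$. They form a subspace with the properties in (5), so they lie in the largest such subspace. Thus $\zeta_i(T)\in\mathcal V_i$. For state tracking this inclusion holds by definition. Theorem III.1(b) now gives the bounds. ∎

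### C. PTCOR with Measurement Output Feedback

**Theorem V.2.** Let Assumptions II.1–II.3 hold, and let each $(C_i^{\rm m},A_i)$ be observable with index $\kappa_i^{\rm o}$. If the deadlines are equally spaced and
$$r\ge\max_i\,(r_i^*+\kappa_i^{\rm o}-1),$$
then the parameters of (2)–(4) can be chosen to solve the PTCOR problem.

**Proof:** Choose $\psi$ by (16), and choose $L_i$ and $\tilde L_i=\Gamma R$ by Theorem III.2(b). Apply Lemma IV.1 to (14) in each round, with
$$A_0=A_i-L_iC_i^{\rm m},\qquad B_0=-\Gamma,\qquad C_0=RC_i^{\rm m},$$
$$g=RF_i^{\rm m}\tilde\upsilon_i,\qquad d=(E_i-L_iF_i^{\rm m})\tilde\upsilon_i .$$
Lemma V.1 supplies the hypotheses on $g$ and $d$. Hence $\tilde x_i$ and $\mu\tilde L_i\epsilon_i$ are bounded on $[0,T)$, and $\tilde x_i(T_1)\in\ker(RC_i^{\rm m})$.

After $T_1$, equation (14) is unforced. By Theorem III.2(b), $\tilde x_i=0$ from the end of round $\ell=\kappa_i^{\rm o}$ on. So $d_i$ is bounded and vanishes from $T_\ell$ on.

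Design rounds $\ell,\dots,r$ by Theorem III.1(a), which applies because $r-\ell+1\ge r_i^*$. In earlier rounds, use the matrices of round $\ell$. Choose $G_i^\infty$ by (5). Lemma IV.1 bounds the signals in (15) and gives $\zeta_i(T_\ell)\in\ker K_{i,\ell}$. The proof now ends as in Theorem V.1. ∎

**Corollary V.1.** Under Assumptions II.1–II.3, let the deadlines be equally spaced, and let $\kappa_i$ be the controllability indices of the agents. PTCOR with state tracking is achievable with matrices that are the same in every round:

- by state feedback, if $r\ge\max_i\kappa_i$;
- by measurement output feedback, if the agents are observable and $r\ge\max_i(\kappa_i+\kappa_i^{\rm o}-1)$.

**Proof:** In the two preceding proofs, replace Theorem III.1(a) by Theorem III.2(a). ∎

**Remark V.1.** When $\operatorname{rank}B_i=\operatorname{rank}C_i^{\rm m}=n_i$, all these counts equal one, which is the setting of [1]. With several rounds, the alignment uses the matrices $A_i$ exactly. The bounded quantities are the terms $\mu K_{i,k}\zeta_i$ and $\mu\tilde L_i\epsilon_i$ that enter the controller, and $\mu\zeta_i$ itself need not be bounded. As in [1], the agents share a clock and the measurements are noise-free. For the effect of noise on unbounded gains, see [18].

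## VI. Examples

Both examples are exact computations.

### A. Example 1

Let every follower be a double integrator, and let Assumptions II.1 and II.2 hold. Put $\omega=\pi/h$. Formula (10) gives $P(z)=z^2+\omega^2$, so
$$u_i=U_i\upsilon_i-\omega^2\zeta_{i1}-2\mu\zeta_{i2}.$$
In an unforced round, the position error is a combination of
$$\cos\omega s+\omega s\sin\omega s\qquad\text{and}\qquad\sin\omega s-\omega s\cos\omega s .$$
Evaluating at $s=h$ and $s=0$ gives the transition
$$(\zeta_{i1},\zeta_{i2})\mapsto(h\zeta_{i2}/\pi^2,\ 0).$$
The first round removes the velocity error, and the second removes the position error. With $h=T/2$ and (16), the network achieves PTCOR with state tracking. By Theorem V.1, one round cannot do so.

If only positions are measured, take $h=T/3$, $L_i=(0,\omega^2)^{\mathsf T}$ and $\tilde L_i=(2,0)^{\mathsf T}$. Three rounds then suffice.

### B. Example 2

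Consider
$$\dot\zeta_1=\zeta_2,\qquad \dot\zeta_2=\zeta_3,\qquad \dot\zeta_3=u_1,\qquad \dot\zeta_4=u_2 .$$
The controllability index is $3$, but $r^*=2$ for state tracking. Take $T_1=1$ and $T_2=2$. In the second round, use
$$u_1=\zeta_4-2\mu\zeta_3,\qquad u_2=-2\mu\zeta_4 .$$
Two solutions that vanish at $T_2$ are
$$(s^4/12,\ -s^3/3,\ s^2,\ 0),\qquad(-s^5/20,\ s^4/4,\ -s^3,\ s^2).$$
At $s=1$ they span the plane on which
$$\eta_1=\zeta_3+8\zeta_2+20\zeta_1\qquad\text{and}\qquad\eta_2=\zeta_4-20\zeta_2-80\zeta_1$$
both vanish. In the first round, use $u_1=-2\mu\eta_1$ and $u_2=-2\mu\eta_2$. By Lemma IV.1, every solution reaches this plane at $T_1$, and so it reaches the origin at $T_2$.

The triple integrator alone would need three rounds. Coupling it to the other channel lets the second input do part of the work.

## VII. Conclusion

Restarting the simple-pole gain removes the full-rank assumptions of [1] for known controllable agents, which must also be observable if only outputs are measured. Under state feedback, the least number of rounds is $\max_ir_i^*$, independently of the graph and of the placement of the deadlines. Two counts remain open: the least number of rounds under measurement output feedback, and the least number with fixed matrices when the controllability index exceeds $\lceil n/m\rceil$.
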